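# Deep Learning for Mean Field Games with non-separable Hamiltonians: when a small loss implies convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep Galerkin method solves a Mean Field Game (MFG) by training two networks on the $L^2$ residuals of its two equations. Assouli and Missaoui gave a convergence theorem, without a rate, for non-separable Hamiltonians of at most linear growth. We treat non-separable Hamiltonians of quadratic growth in every dimension, assuming neither monotonicity, nor uniqueness, nor a short horizon. In this class the loss can tend to zero while the networks approach a wrong limit. For uniformly convex Hamiltonians, convergence is restored by weighting the Hamilton–Jacobi–Bellman loss with the squared $L^2$ norm of the density network. The error is then of the order of the square root of the loss if the equilibria are stable, and of a power of the loss if the Hamiltonian is analytic. In dimension $d\ge3$ we determine exactly which Lebesgue bounds on the two networks make the original loss sufficient. The results apply to the viscous traffic flow model.

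## 1. Introduction

Mean Field Games describe Nash equilibria in large populations of small rational agents [2]. In models of crowds and road traffic [3, 4], the cost of moving depends on the local density. The Hamiltonian is then non-separable: it is not the sum of a function of the momentum and a function of the density. The value function $\phi$ and the density $\rho$ solve a Hamilton–Jacobi–Bellman (HJB) equation coupled with a Fokker–Planck (FP) equation,

$$
\begin{cases}
-\partial_t\phi-\nu\Delta\phi+H(x,\rho,\nabla\phi)=0 &\text{in } E=(0,T)\times\Omega,\\
\partial_t\rho-\nu\Delta\rho-\operatorname{div}\big(\rho H_p(x,\rho,\nabla\phi)\big)=0&\text{in }E,\\
\rho(0)=\rho_0,\qquad \phi(T)=g&\text{in }\Omega .
\end{cases}\tag{1}
$$

Throughout, $\nu>0$. The set $\Omega$ is either the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or a smooth bounded connected domain, in which case we impose $\phi=\rho=0$ on $\partial\Omega$.

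Assouli and Missaoui [1] apply the deep Galerkin method (DGM) [5] to this system. Their Theorem 3.1 provides networks with arbitrarily small loss. Their Theorem 3.2 asserts that the networks converge in $L^s(E)$ for every $s<2$ when the bounded solution is unique. It gives no rate. It also requires $H$ to grow at most linearly in $p$, which excludes both numerical examples of [1]. Quadratic growth is a real obstacle, since in high dimension an $L^2$ residual need not control the error even for a single HJB equation [6].

*Contributions.* We show that the FP residual supplies the information that the HJB residual lacks. For instance, if (H1)–(H3) below hold and the solution is unique and stable, then every trial pair $(u,m)$ satisfies

$$
\text{error}\le C\Big[\big(1+\|m\|_{L^2(E)}+\|m(T)\|_{L^2(\Omega)}\big)\sqrt{\text{HJB loss}}+\sqrt{\text{FP loss}}\Big].
$$

The error is measured in $L^1$ for the density and in a truncated $L^1$ distance for the value function and its gradient. The density $m$ may change sign, and no bound on $u$, on derivatives or on the network weights is assumed. If both networks are bounded, the same rate holds in the energy norm. We also construct networks with vanishing loss and a wrong limit. For $d\ge3$ they show that $L^2$ cannot be replaced above by any $L^s$ with $s<2$.

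*Contents.* Section 2 defines the networks and losses, and Section 3 states the results. Section 4 compares them with earlier work, Section 5 treats traffic flow, and Section 6 concludes. The main proofs are in the appendices.

## 2. Methodology

On the torus put $\delta\equiv1$. On a domain let $\delta$ be the positive first Dirichlet eigenfunction of $-\Delta$, with maximum $1$. It is smooth on $\bar\Omega$ and comparable to the distance to $\partial\Omega$.

Let $\mathcal W$ be the space of functions $v$ with $v,\partial_tv,\nabla v,\nabla^2v\in L^{d+3}(E)$ that vanish on $(0,T)\times\partial\Omega$. For such $v$, both $v$ and $\nabla v$ are Hölder continuous on $\bar E$, and $v/\delta$ is bounded.

Fix a bounded nonconstant activation $\sigma\in C^2(\mathbb R)$. The networks with $n$ hidden units are

$$
\mathcal N^n=\Big\{\delta(x)\sum_{i=1}^n\beta_i\,\sigma\big(\alpha_i\cdot(t,x)+c_i\big)\Big\}.
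$$

On the torus the input $x$ is replaced by $(\cos2\pi x_j,\sin2\pi x_j)_{j\le d}$. Smooth functions vanishing on the lateral boundary are dense in $\mathcal W$, and each is $\delta$ times a smooth function. By Hornik's theorem on $C^2$ approximation [7, Thm. 3], each is a limit of networks in $C^2(\bar E)$. Hence $\bigcup_n\mathcal N^n$ is dense in $\mathcal W$.

Our estimates hold for all $(u,m)\in\mathcal W^2$, so they also cover deep networks. The residuals of such a pair are

$$
\begin{aligned}
r_1&=-\partial_tu-\nu\Delta u+H(x,m,\nabla u),& r_T&=u(T)-g,\\
r_2&=\partial_tm-\nu\Delta m-\operatorname{div}\big(mH_p(x,m,\nabla u)\big),& r_0&=m(0)-\rho_0 .
\end{aligned}
$$

With uniform sampling, the losses of [1] are

$$
L_1=\|r_1\|_{L^2(E)}^2+\|r_T\|_{L^2(\Omega)}^2,\qquad L_2=\|r_2\|_{L^2(E)}^2+\|r_0\|_{L^2(\Omega)}^2,\qquad L=L_1+L_2 .
$$

Write $M_s(v)=\|v\|_{L^s(E)}+\|v(T)\|_{L^s(\Omega)}$. We propose the weighted loss

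$$
\widehat L=\big(1+M_2(m)^2\big)L_1+L_2 .
$$

The proof uses only the weaker quantity

$$
\mathcal R=\int_E(1+|m|)|r_1|+\int_\Omega(1+|m(T)|)|r_T|+\int_E|r_2|+\int_\Omega|r_0| ,
$$

which satisfies $\mathcal R\le C\widehat L^{1/2}$ by the Cauchy–Schwarz inequality.

## 3. Convergence

Let $\mathcal S$ be the set of solutions of (1) in $\mathcal W^2$. Let $\|v\|_V=\sup_t\|v(t)\|_{L^2(\Omega)}+\|\nabla v\|_{L^2(E)}$ be the energy norm. We use two distances between $(u,m)$ and $(\phi,\rho)$:

$$
\mathrm d_1=\int_E\Big(|m-\rho|+\min\{1,|u-\phi|\}+\delta\min\{1,|\nabla u-\nabla\phi|\}\Big),\qquad
\mathrm d_2=\|u-\phi\|_V+\|m-\rho\|_V .
$$

Following Briani and Cardaliaguet [8], a solution is *stable* if the linearized system

$$
\begin{cases}
-\partial_tv-\nu\Delta v+H_p\cdot\nabla v+H_\rho\,\mu=0,& v(T)=0,\\
\partial_t\mu-\nu\Delta\mu-\operatorname{div}\big((H_p+\rho H_{p\rho})\mu+\rho H_{pp}\nabla v\big)=0,&\mu(0)=0,
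\end{cases}\tag{2}
$$

with the boundary conditions of (1), has no nonzero weak solution of finite energy norm. The derivatives of $H$ are evaluated at $(x,\rho,\nabla\phi)$.

Our assumptions are as follows.

- **(H1):** $H\in C^2(\bar\Omega\times\mathbb R\times\mathbb R^d)$. The functions $g,\rho_0\in C^2(\bar\Omega)$ vanish on $\partial\Omega$, and $\rho_0\ge0$.
- **(H2):** There is $\Lambda>0$ such that $|H(x,\rho,0)|+|H_p(x,\rho,0)|+|H_{pp}(x,\rho,p)|\le\Lambda$ everywhere.
- **(H3):** There is $\lambda>0$ such that $H_{pp}\ge\lambda I$ and $\rho_0\ge\lambda\delta$.

**Remark 3.1.** These assumptions allow $H=\frac12a(x,\rho)|p|^2+\beta(x,\rho)\cdot p-f(x,\rho)$ with arbitrary bounded $C^2$ coefficients and $\inf a>0$. No sign or smallness is imposed on derivatives in $\rho$. Coefficients that are unbounded in $\rho$ are treated in Section 5.

Constants $C$ depend only on $d,\Omega,T,\nu,H,g,\rho_0$. Constants $C_K$ may also depend on $K$.

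**Theorem 3.1.** *Assume (H1) and (H2). Then $\mathcal S\ne\emptyset$, and there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that the following holds for every $(u,m)\in\mathcal W^2$.*

*(a) If (H3) holds, then $\mathrm d_1((u,m),\mathcal S)\le C\,\omega(C\mathcal R)$. In particular, $\mathrm d_1((u,m),\mathcal S)\le C\,\omega(C\widehat L^{1/2})$.*

*(b) If $|u|\le K$ and $L\le1$, then $\mathrm d_1((u,m),\mathcal S)\le C_K\,\omega(C_KL^{1/2})$.*

*(c) If $|u|\le K$ and $|m|\le K$, then $\mathrm d_2((u,m),\mathcal S)\le C_K\,\omega(C_KL^{1/2})$.*

*If every solution is stable, one can take $\omega(\varepsilon)=\varepsilon$. If $H$ is real analytic near $\bar\Omega\times\mathbb R\times\mathbb R^d$, one can take $\omega(\varepsilon)=\varepsilon+\varepsilon^\alpha$ for some $\alpha\in(0,1]$, whether or not the solutions are stable.*

Appendix A contains the proof. The rate $L^{1/2}$ is optimal: for $H\in C^3$, adding a small multiple $\varepsilon$ of a bump function to the density of a stable solution gives an error of order $\varepsilon$ and a loss $O(\varepsilon^2)$.

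The next theorem shows that the loss $L$ alone is not enough.

**Theorem 3.2.** *Let $\Omega=\mathbb T^d$, $H=|p|^2/2$, $g=0$ and $\rho_0=1$, so that $(0,1)$ is the only solution and is stable. In each of the following cases there are networks $(u_n,m_n)$ with the stated properties, with $m_n>0$, and with*

$$
\liminf_{n\to\infty}\|m_n-1\|_{L^1(E)}>0 .
$$

*(i) For every $d\ge1$: $L(u_n,m_n)\to0$.*

*(ii) For $1\le q<1+d/2$ and $s\ge1$ with $1/q+1/s>1$: the residual $r_1$ tends to zero in $L^q(E)$, the other three residuals tend to zero uniformly, $M_s(m_n)$ is bounded, and $M_\ell(u_n)$ is bounded for every $\ell<\infty$.*

Appendix B contains the construction. Combining the two theorems gives the following.

**Corollary 3.3.** *(i) Assume (H1)–(H3). Then $\inf_{\mathcal N^n\times\mathcal N^n}\widehat L\to0$. If the solution is unique, every sequence with $\widehat L\to0$ converges to it in $\mathrm d_1$. If the sequence is also bounded in $L^2(E)^2$, it converges in $L^s(E)^2$ for all $s<2$.*

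*(ii) Let $d\ge3$ and $\ell,s\in[1,\infty]$. The implication*

$$
L(u_n,m_n)\to0,\quad\sup_n\big(M_\ell(u_n)+M_s(m_n)\big)<\infty\quad\Longrightarrow\quad \mathrm d_1((u_n,m_n),\mathcal S)\to0
$$

*holds for all networks and all data satisfying (H1)–(H3) if and only if $\ell=\infty$ or $s\ge2$.*

*Proof.* The functional $\widehat L$ is continuous on $\mathcal W^2$ and vanishes on $\mathcal S$, so density gives the first claim. Theorem 3.1(a) gives the second. The third holds because convergence in measure and an $L^2$ bound imply $L^s$ convergence for $s<2$. In (ii), sufficiency is Theorem 3.1(a) and (b), and necessity is Theorem 3.2(ii) with $q=2$. ∎

In [1] the terminal cost may depend on $\rho(T,x)$. Under linear growth this case follows from a standard compactness argument, which we give in Appendix C.

**Proposition 3.4.** *Replace the terminal condition by $\phi(T)=g(x,\rho(T))$, and $r_T$ by $u(T)-g(x,m(T))$. Suppose that $H\in C^2$, $g$ is continuous, $\rho_0$ is bounded, $|H_p|\le\Lambda$, and $|H(x,\rho,0)|+|g(x,\rho)|\le\Lambda(1+|\rho|)$. Then every sequence in $\mathcal W^2$ with $L\to0$ has a subsequence converging in $\mathrm d_2$ to a bounded weak solution.*

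For $H$ convex in $p$, assumption (H4) of [1] implies these bounds on $H$.

## 4. Related Works

**DGM:** The method is due to Sirignano and Spiliopoulos [5], and Carmona and Laurière [9] adapted it to MFGs. Hofgard, Sun and Cohen [10] prove convergence for finite state mean field control, using a uniform loss. Sirignano, Spiliopoulos and Cohen [11] prove convergence of training for semilinear elliptic equations with bounded nonlinearities. Wang, Li, He and Wang [6] show that an $L^q$ loss with $q\le d/4$ need not control the error of an HJB equation, and they obtain stability for exponents that grow with $d$. For the coupled system, Theorem 3.1(a) needs only density-weighted $L^1$ residuals, in any dimension.

**Residual bounds for MFGs:** The closest global estimate we know is that of Smears and Wells [12]. They prove that error and residual are equivalent for separable, globally Lipschitz Hamiltonians, monotone couplings and nonnegative trial densities. Theorem 3.1 has none of these four restrictions. It does not contain their result, which uses dual norms and allows terminal couplings.

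**Stable solutions:** Berry, Ley and Silva [13] and Berry [14] write the system as a compact perturbation of the identity and identify stability with invertibility of the differential. We use this formulation in Appendix A.5. The analysis in [14] is for separable Hamiltonians and is local, in $L^q$-based norms with $q>2(d+2)$. For non-separable Hamiltonians, Camilli and Tang [15] prove local convergence of Newton's method. Our main new step is Proposition A.3, which moves an arbitrary trial pair into a compact set at a cost linear in the residual.

**Techniques:** We use the duality computation of Lasry and Lions [2], in a renormalized form in the spirit of Porretta [16]. We also use exponential test functions [17], a relative entropy estimate for FP equations as in [18], and the finite-dimensional reduction behind Simon's extension [19] of the Łojasiewicz inequality [20]. The counterexample builds on the observation of Abdellaoui, Dall'Aglio and Peral [21] that singular sources in the heat equation disappear under the Hopf–Cole transform.

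## 5. Application (Traffic Flow)

If the density network is bounded, no uniformity in $\rho$ is needed.

**Corollary 5.1.** *Assume (H1), and assume that (H2) and (H3) hold for $\rho$ in each bounded interval, with constants depending on the interval. Suppose that $\mathcal S$ consists of one stable solution. If $|m|\le K$, the distance from $(u,m)$ to it satisfies $\mathrm d_1\le C_KL^{1/2}$. If also $|u|\le K$, then $\mathrm d_2\le C_KL^{1/2}$.*

This is proved at the end of Appendix A. The traffic model of [4, 1] has $d=1$, $g=0$ and

$$
H(\rho,p)=\tfrac12p^2-(1-\rho)p .
$$

Take $\rho_0$ as in (H1), with $\rho_0\ge\lambda\delta$. Since $H(\rho,0)=0$, the maximum principle gives $\phi=0$ for every solution. Then $\rho$ is the unique solution of the viscous Burgers equation $\partial_t\rho+\partial_x(\rho(1-\rho))=\nu\partial_{xx}\rho$. Along this solution $H_\rho=0$, so (2) gives first $v=0$ and then $\mu=0$.

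Corollary 5.1 therefore applies for every $T$ and every $\nu>0$. The monotonicity condition of Lions, $4H_\rho H_{pp}+\rho H_{p\rho}^2\le0$, fails along this solution.

## 6. Conclusion

- For quadratic Hamiltonians, the DGM loss alone does not certify an approximate equilibrium, in any dimension.
- Weighting the HJB loss by the size of the density network does certify it, without separability or monotonicity.
- The rate is optimal at stable solutions and algebraic for analytic Hamiltonians.
- For $d\ge3$, the Lebesgue bounds that suffice for the original loss are completely determined.

These results concern the exact loss, and they do not address sampling error or the optimizer. The constants are not explicit and may depend on $d$. We leave open the case $\nu=0$ and the combination of quadratic growth with a density-dependent terminal cost.

## Appendix A. Proof of Theorem 3.1

Let $S_t=e^{\nu t\Delta}$ be the heat semigroup with the boundary conditions of (1), and let $G_t(x,y)$ be its symmetric kernel. We use three classical facts from [22]. In the first two, initial data are $C^2$ and vanish on $\partial\Omega$.

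**(F1)** If $B$ is bounded and $c,f\in L^{d+3}(E)$, then $\partial_tv-\nu\Delta v+B\cdot\nabla v+cv=f$ has a unique solution in $\mathcal W$. For $B=0$ and $c=0$, it satisfies $\|v\|_{\mathcal W}\le C(\|f\|_{L^{d+3}}+\|v(0)\|_{C^2})$ (Thm. IV.9.1).

**(F2)** A bounded solution of $|\partial_tv-\nu\Delta v|\le C(1+|\nabla v|^2)$ has a Hölder bound on $\bar E$ in terms of $\|v\|_\infty$ and the data (Thm. V.1.1). A weak solution of $\partial_t\mu-\nu\Delta\mu=\operatorname{div}F$ has one in terms of $\|F\|_\infty$ and the data (Thms. III.7.1 and III.10.1).

**(F3)** For $i,j\in\{0,1\}$ and $0<t\le T$,
$$|\nabla_x^i\nabla_y^jG_t(x,y)|\le Ct^{-(d+i+j)/2}e^{-|x-y|^2/(Ct)} .$$
This is Thm. IV.16.3, combined with symmetry and the semigroup property.

### A.1. Linear estimates

For a bounded field $B$ with $\operatorname{div}B\in L^{d+3}(E)$, put

$$
P_Bv=-\partial_tv-\nu\Delta v+B\cdot\nabla v,\qquad P_B^*\mu=\partial_t\mu-\nu\Delta\mu-\operatorname{div}(\mu B).
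$$

**Lemma A.1.** *The following hold with constants that depend on $B$ only through $\|B\|_\infty$.*

*(i) The solution $\mu\in\mathcal W$ of $P_B^*\mu=0$, $\mu(0)=\rho_0$, satisfies $0\le\mu\le C\delta$. If $\rho_0\ge\lambda\delta$, then $\mu\ge\delta/C$.*

*(ii) For $z\in\mathcal W$, $\ \int_E(|z|+\delta|\nabla z|)\le C\big(\int_\Omega\delta|z(T)|+\int_E\delta|P_Bz|\big)$.*

*(iii) If $e\in\mathcal W$ and $P_B^*e=\operatorname{div}F+f$, then $\|e\|_{L^1(E)}\le C\big(\|e(0)\|_{L^1(\Omega)}+\|F\|_{L^1(E)}+\|f\|_{L^1(E)}\big)$.*

*Proof.* We first show that

$$
\int_\Omega\delta(x)|\nabla_xG_t(x,y)|\,dx\le Ct^{-1/2}\delta(y).\tag{A.1}
$$

On the torus, or if $\delta(y)\ge\sqrt t$, this follows from (F3) and $\delta(x)\le\delta(y)+C|x-y|$. Otherwise join $y$ to a nearest boundary point, where $\nabla_xG_t(x,\cdot)$ vanishes. This segment has length at most $C\delta(y)$, and at each of its points $y'$ we have $\int\delta(x)|\nabla_x\nabla_yG_t(x,y')|\,dx\le Ct^{-1/2}$. Integrating along the segment gives (A.1).

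(i) Let $\mu_1$ solve the equation with $\mu_1(s)=\delta$. By Duhamel's formula and (A.1), on $[s,s+\tau]$,
$$\sup|\mu_1-S_{t-s}\delta|/\delta\le C\sqrt\tau\,\sup|\mu_1|/\delta .$$
Since $S_t\delta=e^{-ct}\delta$ for some $c\ge0$, it follows that $\delta/2\le\mu_1\le2\delta$ on this interval, for a small $\tau$ independent of $s$. Now apply the comparison principle on finitely many such intervals.

(ii) Put $y(t)=\int\delta(|z|+|\nabla z|)(T-t)$, $k(t)=\int\delta|P_Bz|(T-t)$ and $y_0=\int\delta|z(T)|$. Duhamel's formula, (A.1) and $S_t\delta\le\delta$ give

$$
y(t)\le Ct^{-1/2}y_0+C\int_0^t(t-s)^{-1/2}\big(y(s)+k(s)\big)\,ds.\tag{A.2}
$$

Multiply by $e^{-\beta t}$ and integrate. For large $\beta$ the term containing $y$ on the right is absorbed, so $\int_0^Ty\le C(y_0+\int_0^Tk)$.

It remains to remove the weight from $|z|$. We have $\inf(\delta+|\nabla\delta|^2)>0$ and $\int|z||\nabla\delta|^2=-\int\delta\operatorname{div}(|z|\nabla\delta)$. Hence $\int_\Omega|z|\le C\int_\Omega\delta(|z|+|\nabla z|)$.

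(iii) By (F3), inequality (A.2) holds with $y(t)=\|e(t)\|_{L^1}$, $y_0=y(0)$ and $k(t)=\|F(t)\|_{L^1}+\|f(t)\|_{L^1}$. ∎

### A.2. The frozen system

**Lemma A.2.** *For $\mu\in C(\bar E)$ and $\theta\in[0,1]$, the problem $-\partial_tv-\nu\Delta v+\theta H(x,\mu,\nabla v)=0$, $v(T)=\theta g$, has a solution in $\mathcal W$. Every such solution satisfies $\|v\|_{\mathcal W}\le C$, with $C$ independent of $\mu$ and $\theta$.*

*Proof.* The maximum principle gives $|v|\le\|g\|_\infty+\Lambda T$. By (H2), $|H|\le C(1+|p|^2)$, so (F2) bounds $\sup_t\|v(t)\|_{C^\beta}$ for some $\beta\in(0,1)$. Nirenberg's inequality [23], with $q=d+3$, gives

$$
\|\nabla v(t)\|_{L^{2q}}\le C\|v(t)\|_{W^{2,q}}^{\kappa}\|v(t)\|_{C^\beta}^{1-\kappa},\qquad\kappa=\frac{1-\beta}{2-\beta}<\frac12 .
$$

Thus (F1) yields $\|v\|_{\mathcal W}\le C(1+\|v\|_{\mathcal W}^{2\kappa})$, which is the bound. Existence follows from the Leray–Schauder theorem. ∎

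Fix $(u,m)\in\mathcal W^2$. Let $\tilde u$ be given by Lemma A.2 with $\mu=m$ and $\theta=1$. Put

$$
b=H_p(x,m,\nabla u),\qquad\tilde b=H_p(x,m,\nabla\tilde u),\qquad P=P_b,\qquad\tilde P=P_{\tilde b}.
$$

Let $\tilde m\in\mathcal W$ solve $\tilde P^*\tilde m=0$ with $\tilde m(0)=\rho_0$. Independently of $(u,m)$,

$$
|\tilde u|+|\nabla\tilde u|+|\tilde b|\le C,\qquad0\le\tilde m\le C\delta.\tag{A.3}
$$

Under (H3) we also have $\tilde m\ge\delta/C$. No constant below depends on the size of $b$.

Set $\varepsilon=\mathcal R$ in case (a). In cases (b) and (c), set $\varepsilon=L^{1/2}$ and let constants depend on $K$.

**Proposition A.3.** *In all three cases $\mathrm d_1((u,m),(\tilde u,\tilde m))\le C\varepsilon$. In case (c) the same bound holds for $\mathrm d_2$.*

The proof occupies the next two subsections. Put $w=u-\tilde u$, so that $w(T)=r_T$. Then

$$
Pw=r_1+D,\qquad\tilde Pw=r_1-\tilde D,\tag{A.4}
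$$

where

$$
\begin{aligned}
D&=H(x,m,\nabla\tilde u)-H(x,m,\nabla u)+b\cdot\nabla w,\\
\tilde D&=H(x,m,\nabla u)-H(x,m,\nabla\tilde u)-\tilde b\cdot\nabla w .
\end{aligned}
$$

By (H2), $|D|,|\tilde D|\le\frac\Lambda2|\nabla w|^2$ and $|b-\tilde b|\le\Lambda|\nabla w|$. Under (H3), $D,\tilde D\ge\frac\lambda2|\nabla w|^2$.

We shall use the function $\Phi(h)=\sqrt{1+h^2}-1$. It satisfies $|\Phi'|\le1$, $(\Phi')^2\le2\Phi$ and $\Phi''=(1+h^2)^{-3/2}$.

### A.3. Proposition A.3 in case (a)

Put $k=\lambda/(8\nu)$, $z=\tanh(kw)\in\mathcal W$ and $\eta=1-z^2$. Then $\nabla z=k\eta\nabla w$.

**Step 1: duality with $|m|$.** Let $\zeta\in\mathcal W$ satisfy $|\zeta|\le1$ and $|\zeta(T)|\le k|r_T|$. We claim that, uniformly in $t$ and $\zeta$,

$$
\int_t^T\!\!\int_\Omega|m|\,P\zeta=\int_\Omega|m(t)|\zeta(t)+O(\varepsilon),\qquad\int_E\tilde m\,\tilde P\zeta=\int_\Omega\rho_0\zeta(0)+O(\varepsilon).\tag{A.5}
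$$

Since $P^*m=r_2$, integration by parts gives

$$
\int_t^T\!\!\int m\,P\zeta=\int m(t)\zeta(t)-\int m(T)\zeta(T)+\int_t^T\!\!\int r_2\zeta ,
$$

and the last two terms are $O(\varepsilon)$. The same computation for $\tilde m$ proves the second formula in (A.5). As $|m|=m+2m^-$, it remains to treat $m^-$.

Let $j$ be smooth and convex, with $j=0$ on $[0,\infty)$ and $j'=-1$ on $(-\infty,-\kappa]$. Then $|sj'(s)-j(s)|\le\kappa$, so

$$
P^*j(m)=j'(m)r_2+\big(mj'(m)-j(m)\big)\operatorname{div}b-\nu j''(m)|\nabla m|^2\le|r_2|+\kappa|\operatorname{div}b| .
$$

Both $j(m)$ and $\nabla j(m)$ vanish on $\partial\Omega$. We may therefore test this inequality with the nonnegative functions $1$ and $1\pm\zeta$. Letting $\kappa\to0$ gives

$$
\int m^-(t)\le\|r_0\|_{L^1}+\|r_2\|_{L^1}\le\varepsilon,\qquad\pm\int_t^T\!\!\int m^-P\zeta\le2\int m^-(t)+2\|r_2\|_{L^1}\le4\varepsilon .
$$

This proves (A.5).

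**Step 2: a quadratic estimate.** By (A.4) and the choice of $k$,

$$
\begin{aligned}
Pz&=k\eta\big(r_1+D+2\nu kz|\nabla w|^2\big)\ge k\eta\big(r_1+\tfrac\lambda4|\nabla w|^2\big),\\
\tilde Pz&=k\eta\big(r_1-\tilde D+2\nu kz|\nabla w|^2\big)\le k\eta\big(r_1-\tfrac\lambda4|\nabla w|^2\big).
\end{aligned}
$$

Take $\zeta=z$ and $t=0$ in (A.5) and subtract the two formulas. Since $\big||m(0)|-\rho_0\big|\le|r_0|$ and $\int_E(|m|+\tilde m)|r_1|\le C\varepsilon$, we obtain

$$
\int_E(|m|+\tilde m)\,\eta|\nabla w|^2\le C\varepsilon.\tag{A.6}
$$

The same identities, together with $P(z^2)=2zPz-2\nu|\nabla z|^2$, show that

$$
|\tilde Pz|+|P(z^2)|\le C\big(|r_1|+\eta|\nabla w|^2\big).\tag{A.7}
$$

**Step 3: the value function.** By (A.6), (A.7) and $\delta\le C\tilde m$, we have $\int_E\delta|\tilde Pz|\le C\varepsilon$. Lemma A.1(ii) now gives a bound that is linear in $\varepsilon$:

$$
\int_E\big(|z|+\delta|\nabla z|\big)\le C\varepsilon.\tag{A.8}
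$$

This controls the last two terms of $\mathrm d_1$, because $\min\{1,|w|\}\le C|z|$ and $\min\{1,|\nabla w|\}\le\eta|\nabla w|+z^2$.

**Step 4: removing the mass where $w$ is large.** By (A.6) and (A.7), $\int_E|m||P(z^2)|\le C\varepsilon$. So (A.5) with $\zeta=z^2$ gives

$$
\sup_t\int_\Omega|m|z^2\le C\varepsilon.\tag{A.9}
$$

Put $\hat m=\eta m$ and $e=\hat m-\tilde m\in\mathcal W$. The product rule gives

$$
P^*(\eta m)=\eta r_2-mP\eta-2\nu\operatorname{div}(m\nabla\eta).
$$

Since $P\eta=-P(z^2)$ and $\nabla\eta=-2kz\eta\nabla w$, it follows that

$$
\tilde P^*e=\operatorname{div}(\hat mY)+f,\qquad Y=b-\tilde b+4\nu kz\nabla w,\qquad f=\eta r_2+mP(z^2).\tag{A.10}
$$

Here $|Y|\le C|\nabla w|$ and $e(0)=r_0-m(0)z(0)^2$. The preceding bounds therefore give

$$
\|e(0)\|_{L^1}+\|f\|_{L^1}+\int_E|\hat m||Y|^2\le C\varepsilon.\tag{A.11}
$$

**Step 5: the density does not concentrate.** For $\kappa>0$ put $c=\tilde m+\kappa$ and $h=e/c$. Then

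$$
\partial_t\big(c\,\Phi(h)\big)=\Phi'(h)\,\partial_te+\big(\Phi(h)-h\Phi'(h)\big)\partial_t\tilde m ,
$$

and both coefficients vanish on $\partial\Omega$. Insert the equations for $e$ and $\tilde m$ and integrate by parts. Using $\nabla e-h\nabla\tilde m=c\nabla h$ and $e-h\tilde m=\kappa h$, we find

$$
\begin{aligned}
\frac d{dt}\int c\,\Phi(h)&=-\int\Phi''(h)\nabla h\cdot\big(\nu c\nabla h+\kappa h\tilde b+\hat mY\big)+\int f\,\Phi'(h)\\
&\le\frac1{2\nu}\int\frac{\Phi''(h)}{c}\big(\kappa^2h^2|\tilde b|^2+\hat m^2|Y|^2\big)+\int|f|\\
&\le C\kappa+C\int|\hat m||Y|^2+\int|f| .
\end{aligned}
$$

The last line uses $\kappa\le c$ and $|\hat m|\le c(1+|h|)$.

Now $(|e|-c)^+\le c\,\Phi(h)\le|e|$. Integrate in time, use (A.11) and let $\kappa\to0$. This gives $\sup_t\int(|e|-\tilde m)^+\le C\varepsilon$. Since $|m|\le|m|z^2+|e|+\tilde m$, (A.9) then yields

$$
\sup_t\int_\Omega(|m|-2\tilde m)^+\le C\varepsilon.\tag{A.12}
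$$

**Step 6: the density.** Use $|m|\le2\tilde m+(|m|-2\tilde m)^+$ and $\eta|\nabla w|\le1+\eta|\nabla w|^2$ to get

$$
|\hat mY|\le C|m|\eta|\nabla w|\le C\Big(\delta|\nabla z|+(|m|-2\tilde m)^++|m|\eta|\nabla w|^2\Big).
$$

By (A.8), (A.12) and (A.6), $\|\hat mY\|_{L^1(E)}\le C\varepsilon$. Lemma A.1(iii), applied to (A.10), gives $\|e\|_{L^1(E)}\le C\varepsilon$. With (A.9), we conclude that $\|m-\tilde m\|_{L^1(E)}\le C\varepsilon$. ∎

### A.4. Proposition A.3 in cases (b) and (c)

Here $w$ is bounded. Multiply $\tilde Pw=r_1-\tilde D$ by $\sinh(kw)$, now with $k=\Lambda/\nu$. Half of the diffusion term absorbs $\tilde D$, and we get

$$
-\frac d{dt}\int\frac{\cosh(kw)-1}{k}+\frac\Lambda2\int|\nabla w|^2\le C\int\big(|r_1|+|\nabla w|\big)|w| .
$$

Young's and Gronwall's inequalities give $\|w\|_V^2\le CL_1$.

The function $e=m-\tilde m$ solves $\tilde P^*e=\operatorname{div}(m(b-\tilde b))+r_2$ with $e(0)=r_0$. Multiply this equation by $\Phi'(e)$. Since $e^2\Phi''(e)\le2\Phi(e)$ and $m^2\Phi''(e)\le C$,

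$$
\frac d{dt}\int\Phi(e)+\frac\nu2\int\Phi''(e)|\nabla e|^2\le C\int\big(\Phi(e)+|\nabla w|^2+r_2^2\big).
$$

Hence $\sup_t\int\Phi(e)+\int_E\Phi''(e)|\nabla e|^2\le CL$.

In case (b), the inequality $|e|\le\Phi(e)+\sqrt{2\Phi(e)}$ gives $\|e\|_{L^1(E)}\le C\varepsilon$. In case (c), $e$ is bounded, so $\Phi(e)\ge e^2/C$ and $\Phi''(e)\ge1/C$. Thus $\|e\|_V\le C\varepsilon$. ∎

### A.5. From the frozen system to a solution

**A fixed point formulation.** Let $X$ be the Banach space of pairs $U=(v,\mu)$ with $v,\nabla v,\mu\in C(\bar E)$. Write $\|U\|_s=\|v\|_{L^s}+\|\nabla v\|_{L^s}+\|\mu\|_{L^s}$, so that the norm of $X$ is $\|\cdot\|_\infty$.

Let $\mathcal G(f,F)=(v,\mu)$ solve

$$
-\partial_tv-\nu\Delta v+f=0,\qquad\partial_t\mu-\nu\Delta\mu=\operatorname{div}F,\qquad v(T)=\mu(0)=0,
$$

with the boundary conditions of (1). Define

$$
\mathcal K(v,\mu)=(S_{T-t}g,\,S_t\rho_0)+\mathcal G\big(H(x,\mu,\nabla v),\ \mu H_p(x,\mu,\nabla v)\big),\qquad\mathcal F=I-\mathcal K .
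$$

By (F1) and (F2), $\mathcal G:C(\bar E)^{1+d}\to X$ is compact. So $\mathcal K$ is a $C^1$ map on $X$ that sends bounded sets to precompact sets. It is analytic if $H$ is.

Suppose that $U=\theta\mathcal K(U)$ with $\theta\in[0,1]$. Then $v\in\mathcal W$ by (F1), and $\nabla\mu\in L^2(E)$. By the chain rule, $\mu$ is a weak solution of a linear equation with bounded drift and a source in $L^{d+3}$. Uniqueness of weak solutions and (F1) give $\mu\in\mathcal W$. Lemmas A.2 and A.1(i) then give $\|U\|_\infty\le C$. By the Leray–Schauder theorem, $\mathcal S=\mathcal F^{-1}(0)$ is nonempty. It is also bounded, hence compact in $X$.

**Improving the norm.** By (F3), the kernels of $\mathcal G$ are dominated by $Ct^{-(d+1)/2}e^{-|x|^2/(Ct)}$. This function lies in $L^r((0,T)\times\mathbb R^d)$ for $1\le r<\frac{d+2}{d+1}$. Young's convolution inequality shows that, on bounded subsets of $X$,

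$$
\|\mathcal K(U)-\mathcal K(U')\|_{s'}\le C\|U-U'\|_s\qquad\text{if }\ 0\le\frac1s-\frac1{s'}\le\frac1{d+3}.\tag{A.13}
$$

Put $U_0=(\tilde u,\tilde m)$, $U_{i+1}=\mathcal K(U_i)$ and $U_*=U_{d+3}$. By (A.3), the points $U_0,\dots,U_{d+4}$ lie in a ball of $X$ whose radius $R$ depends only on the data.

The pair $U_0$ is given by the same formula as $U_1=\mathcal K(U_0)$, with $m$ in place of $\tilde m$ inside $H$ and $H_p$. Moreover,

$$
|H(x,m,\nabla\tilde u)-H(x,\tilde m,\nabla\tilde u)|+|H_p(x,m,\nabla\tilde u)-H_p(x,\tilde m,\nabla\tilde u)|\le C|m-\tilde m| .
$$

This follows from (H1) where $|m-\tilde m|\le1$, and from (H2) elsewhere. Hence Proposition A.3 gives $\|U_1-U_0\|_1\le C\varepsilon$. Applying (A.13) successively with $1/s=1-i/(d+3)$, for $i=0,\dots,d+2$, yields

$$
\|U_*-U_0\|_1\le C\varepsilon,\qquad\|\mathcal F(U_*)\|_\infty\le C\varepsilon.\tag{A.14}
$$

**The modulus.** Define

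$$
\omega_0(\varepsilon)=\sup\big\{\operatorname{dist}_X(U,\mathcal S):\ \|U\|_\infty\le R,\ \|\mathcal F(U)\|_\infty\le\varepsilon\big\}.
$$

This function is bounded. Since $\mathcal K$ is compact, every bounded sequence with $\mathcal F(U_n)\to0$ has a subsequence converging to a point of $\mathcal S$. Therefore $\omega_0(0+)=0$.

Choose $\bar U\in\mathcal S$ nearest to $U_*$, so that $\|U_*-\bar U\|_\infty\le\omega_0(C\varepsilon)$. Together with (A.14) and Proposition A.3, this proves (a) and (b) with $\omega(\varepsilon)=\varepsilon+\omega_0(\varepsilon)$.

In case (c) we also have $\|U_1-U_0\|_2\le C\varepsilon$. By (A.13) with $s=s'=2$, it follows that $\|U_0-\bar U\|_2\le C\omega(C\varepsilon)$. Now $U_0-\bar U=\mathcal G(f,F)$, where

$$
\|f\|_{L^2}+\|F\|_{L^2}\le C\big(\|m-\tilde m\|_{L^2}+\|U_0-\bar U\|_2\big).
$$

The energy estimate for the heat equation gives $\mathrm d_2(U_0,\bar U)\le C\omega(C\varepsilon)$. With Proposition A.3, this proves (c).

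**Rates.** It suffices to prove that each $\bar U\in\mathcal S$ has a neighbourhood in $X$ on which

$$
\operatorname{dist}_X(U,\mathcal S)\le C\|\mathcal F(U)\|_\infty^{\alpha}\tag{A.15}
$$

for some $\alpha\in(0,1]$, with $\alpha=1$ in the stable case. Indeed, finitely many such neighbourhoods cover $\mathcal S$, and $\omega_0$ is bounded with $\omega_0(0+)=0$. So $\omega_0(\varepsilon)\le C\varepsilon^\alpha$ for the smallest of these exponents.

The operator $\mathcal F'(\bar U)$ is a compact perturbation of the identity, and the elements of its kernel solve (2). If $\bar U$ is stable, this operator is invertible. The inverse function theorem then gives (A.15) with $\alpha=1$.

Now let $H$ be analytic. Let $\Pi_0$ and $\Pi_1$ be bounded projections onto the kernel and the range of $\mathcal F'(\bar U)$. The map $\Theta(U)=(\Pi_0(U-\bar U),\Pi_1\mathcal F(U))$ is a local analytic diffeomorphism. Put

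$$
\Xi(\xi)=\Theta^{-1}(\xi,0),\qquad \Psi(\xi)=\mathcal F(\Xi(\xi))\in\ker\Pi_1 .
$$

Then $\Psi$ is an analytic map between finite-dimensional spaces, and $\Xi$ sends its zeros into $\mathcal S$. For $U$ near $\bar U$ and $\xi=\Pi_0(U-\bar U)$, we have

$$
\|U-\Xi(\xi)\|_\infty+\|\Psi(\xi)\|_\infty\le C\|\mathcal F(U)\|_\infty .
$$

The Łojasiewicz inequality [20] states that $\operatorname{dist}(\xi,\Psi^{-1}(0))\le C\|\Psi(\xi)\|^\alpha$ near $0$, for some $\alpha\in(0,1]$. Since $\Xi$ is locally Lipschitz, (A.15) follows. This completes the proof of Theorem 3.1. ∎

**Proof of Corollary 5.1.** Let $\bar U=(\phi,\rho)$ be the solution, and enlarge $K$ so that $|\rho|\le K$. Replace $H$ by $H(x,\chi(\cdot),p)$, where $\chi$ is smooth, bounded, and equal to the identity on $[-K-1,K+1]$. Then (H1)–(H3) hold, the residuals of $(u,m)$ are unchanged, and $\bar U$ remains a stable solution.

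The density component of $U_*$ is within $C\varepsilon$ of $m$ in $L^1(E)$. So any limit point of $U_*$ as $\varepsilon\to0$ solves the modified system and has density bounded by $K$. It therefore solves (1) and equals $\bar U$.

For small $\varepsilon$, the inverse function theorem now gives $\|U_*-\bar U\|_\infty\le C\varepsilon$. For the remaining $\varepsilon$, this bound holds because $\|U_*\|_\infty\le R$. Conclude as above, using $\mathcal R\le C_KL^{1/2}$. ∎

## Appendix B. Proof of Theorem 3.2

The maximum principle gives $\phi=0$ for any solution, and then $\rho=1$. System (2) gives $v=0$ and then $\mu=0$, so this solution is stable. By $C^2$ density of the networks, it suffices to construct smooth pairs. We do so by placing brief, narrow rewards at the points of a fine lattice.

**Lattice sums.** Fix a nonconstant $a\in C^\infty(\mathbb T^d;[0,1])$ and an exponent $\gamma\in(0,d/2)$. In case (ii) we also require $\gamma>q-1$ and $\gamma(s-1)<1$. This is possible because $q-1<d/2$ and $(q-1)(s-1)<1$.

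For a large integer $N$, define $\tau$ and $A$ by $A=(N^2\tau)^{-d/2}=\tau^{-\gamma}$. Then $\tau\to0$ as $N\to\infty$. Put

$$
Q_a(t,x)=N^{-d}\sum_{y\in N^{-1}\mathbb Z^d/\mathbb Z^d}a(y)\,G_t(x,y).
$$

A subscript $1$ will denote the same object with $a\equiv1$. We have $0\le Q_a\le Q_1$ and $Q_1(t,x)=G_{N^2t}(Nx,0)$. The Gaussian formula for $G$ gives, for each $\kappa\in(0,1]$,

$$
Q_1(t,\cdot)\le Ct^{-\gamma}\quad(\tau\le t\le T),\qquad\int Q_1(t,\cdot)^\kappa\le C_\kappa A^{\kappa-1}\quad(\tau\le t\le2\tau).\tag{B.1}
$$

The first bound follows from $Q_1\le C(1+A(\tau/t)^{d/2})$ and $\gamma<d/2$. The second follows from subadditivity of $y\mapsto y^\kappa$.

**The pairs in case (ii).** Let $t_0=T/2$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $t\le t_0$ set $Z_a(t,x)=Q_a(t_0+\tau-t,x)$ and

$$
\vartheta(t)=\frac{A^{\chi((t_0-t)/\tau)}-1}{A-1},\qquad\psi_a=1+\vartheta Z_a,\qquad W_a=\frac{-\vartheta'Z_a}{1+\vartheta Z_a}.
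$$

For $t\ge t_0$ set $\psi_a=1$ and $W_a=0$. These functions are smooth, $0\le W_a\le W_1$, and $W_1$ vanishes outside the time interval $J=[t_0-\tau,t_0]$. Also $-\partial_t\psi_a-\nu\Delta\psi_a=W_a\psi_a$.

Let $\hat\psi$ solve $\partial_t\hat\psi-\nu\Delta\hat\psi=W_a\hat\psi$ with $\hat\psi(0)=1/\psi_a(0)$. Define

$$
u=-2\nu\log\psi_a,\qquad m=\psi_a\hat\psi>0 .
$$

Direct differentiation gives $r_1=-2\nu W_a$ and $r_2=r_0=r_T=0$. In particular, $\int m(t)=1$.

**The residual.** On $J$ we have $Z_1\le CA$ and $|\vartheta'|\le C\tau^{-1}(\log A)\big(\vartheta+(A-1)^{-1}\big)$. Hence $W_1\le C\tau^{-1}(\log A)\min\{1,Z_1\}$. By (B.1),

$$
\|r_1\|_{L^q(E)}^q\le C_\kappa(\log A)^q\,\tau^{1-q+\gamma(1-\kappa)} .
$$

For small $\kappa$ this tends to zero, since $\gamma>q-1$.

**The bounds.** Let $h$ solve $\partial_th-\nu\Delta h=W_1h$ with $h(0)=1$. By comparison, $m\le\psi_1h$. The function $h$ is $1/N$-periodic in each space variable. The integral $\int\psi_1h$ is constant in time and equals $2$. We distinguish three ranges of $t$.

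- For $t\le t_0-\tau$, we have $h=1$, so $m\le1+Z_1$.
- On $J$, let $\bar Z=\sup_{J\times\mathbb T^d}Z_1\le C\tau^{-\gamma}$. The function $(1+\bar Z)/(1+\vartheta\bar Z)$ is a supersolution for $h$, so $m\le1+\bar Z$. By the maximum principle this bound persists for $t\ge t_0$.
- For $t\ge t_0+\tau$, periodicity gives $h(t)=Q_1(t-t_0,\cdot)*h(t_0)$. Thus $m(t)\le2\sup_xQ_1(t-t_0,x)$.

By (B.1), in all three ranges $m\le C|t-t_0|^{-\gamma}$. Therefore $m(T)\le C$ and

$$
\int_Em^s\le C\int_0^T|t-t_0|^{-\gamma(s-1)}\,dt\le C .
$$

Similarly $1\le\psi_a\le C|t-t_0|^{-\gamma}$, so $|u|\le C(1+|\log|t-t_0||)$. Since $u(T)=0$, $M_\ell(u)$ is bounded for each $\ell<\infty$.

**The limit.** The sums $Q_a$ are Riemann sums. Hence, locally uniformly for $t<t_0$,

$$
\psi_a\to\psi_\infty=1+S_{t_0-t}a,\qquad m\to m_\infty=\psi_\infty\,S_t\big(1/\psi_\infty(0)\big).
$$

The limit solves $\partial_tm_\infty-\nu\Delta m_\infty+2\nu\operatorname{div}(m_\infty\nabla\log\psi_\infty)=0$. If $m_\infty\equiv1$, then $\Delta\log\psi_\infty=0$, so $S_{t_0-t}a$ is constant in $x$. This is impossible because $a$ is not constant. Thus $\liminf\|m-1\|_{L^1(E)}>0$, which proves (ii).

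**Case (i).** Use the same formulas with $t_0=T$ and $\vartheta\equiv1$ on $[0,T]$. Then $W_a=0$, and the only nonzero residual is $r_T=-2\nu\log(1+Q_a(\tau,\cdot))$. Since $\log^2(1+y)\le Cy^{1/2}$, (B.1) gives $L\le CA^{-1/2}\to0$. The computation of the limit is unchanged. ∎

## Appendix C. Proof of Proposition 3.4

We pass to subsequences freely. The drifts $b_n=H_p(x,m_n,\nabla u_n)$ are uniformly bounded. So $\|m_n\|_V$ and $\|\partial_tm_n\|_{L^2(0,T;H^{-1})}$ are bounded, and the Aubin–Lions lemma gives $m_n\to\rho$ in $L^2(E)$.

Consequently $\|m_nb_n\|_{L^2((T-h,T)\times\Omega)}\to0$ as $h\to0$, uniformly in $n$. By the energy estimate, the same is true of $\|m_n(T)-S_hm_n(T-h)\|_{L^2}$. Since $S_h$ is compact, $m_n(T)$ converges in $L^2(\Omega)$. Hence so does $u_n(T)$.

The energy estimate now bounds $\|u_n\|_V$, so $(\partial_t+\nu\Delta)u_n$ is bounded in $L^2(E)$. Thus $u_n-S_{T-t}u_n(T)$ is bounded in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$, and it is therefore precompact in the energy norm. So $u_n\to\phi$ in that norm.

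By dominated convergence, $H(x,m_n,\nabla u_n)$ and $m_nb_n$ converge in $L^2(E)$ to the corresponding expressions in $(\phi,\rho)$. It follows that $\|m_n-\rho\|_V\to0$ and that $(\phi,\rho)$ is a weak solution. Each limit equation can be written as a linear equation with bounded drift. By [22, Thm. III.7.1], first $\rho$ and then $\phi$ is bounded. ∎
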